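# Incremental Approximation of Unit-Diagonal Semidefinite Programs in Almost-Linear Total Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite relaxations of MAX CUT and COLORING ask for unit vectors whose dot products satisfy linear inequalities. When all the inequalities are known in advance, an approximate solution can be found in nearly linear time. We show that almost the same time suffices when they are inserted one at a time and a solution is required after every insertion.

For fixed $\epsilon$, our randomized algorithm maintains explicit vectors that satisfy each inequality to within $\epsilon$ times the absolute sum of its coefficients, until it reports infeasibility. Its total time on an input of size $m$ is $m^{1+o(1)}$, even against an adaptive adversary. Against an oblivious adversary, we use it to maintain a coloring of a growing $n$-node 3-colorable graph with $n^{1/4+o(1)}$ colors in almost-linear total time. Under the OMv conjecture, the main result cannot be extended to mixed insertions and deletions.

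## 1 Introduction

Many approximation algorithms begin by finding a system of unit vectors. The MAX CUT algorithm of Goemans and Williamson [9] needs vectors whose dot product is small on the average edge. The coloring algorithm of Karger, Motwani, and Sudan [13] needs it to be small on every edge.

Klein and Lu [14] showed that sparsity can be exploited in both problems. For fixed accuracy, and a fixed number of colors, they obtained running time $\tilde O(nm)$. The factor $n$ is the width of their formulation. Arora and Kale [3] showed how to avoid it with matrix exponentials. Nearly linear time is now known for fixed accuracy; see Steurer [19] and Lee and Padmanabhan [15].

Klein and Lu also remarked that it should be cheaper to start each computation from the result of the previous one. This suggests a stronger demand. Suppose that the constraints arrive one at a time, and a solution is wanted after each. Can the whole sequence of programs be solved for about the price of the last one? In this paper we show that it can.

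We call the problem INCREMENTAL SDP. We are given $n$, an accuracy $\epsilon\le1$, and a bound $m$ on $n$ plus the total number of nonzero coefficients to come. Inequalities $A\bullet X\le b$ then arrive, where $A$ is a nonzero symmetric $n\times n$ matrix. After each arrival the algorithm must do one of two things.

* Hold in memory unit vectors $x_1,\dots,x_n$ such that every inequality so far satisfies
$$\sum_{ij}A_{ij}\,x_i\cdot x_j\le b+\epsilon\sum_{ij}|A_{ij}|.$$
* Stop, and declare that no $X\succeq0$ with unit diagonal satisfies the inequalities exactly.

An inequality may have any length, and an index may occur in any number of inequalities. An *oblivious* adversary fixes the sequence in advance. An *adaptive* adversary sees everything the algorithm has done so far. Time is counted in operations on real numbers.

**Theorem 1** There is a randomized algorithm for INCREMENTAL SDP whose total time is

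(a) $m\exp(O(\log^{6/7}m))$ against an adaptive adversary, if $\epsilon\ge(\ln m)^{-1/15}$;

(b) $m\exp\big(O\big(\sqrt{\log m\cdot\log(\epsilon^{-1}\log m)}\big)\big)$ against an oblivious adversary, if $\epsilon\ge1/m$.

The time bound and the guarantee on the vectors always hold. For any prescribed constant $c$, the probability of a false declaration of infeasibility is at most $m^{-c}$.

It follows that, for fixed $\epsilon$, the VECTOR COLORING program of an arbitrary graph can be kept solved to additive error $\epsilon$ under edge insertions in total time $m^{1+o(1)}$. For an oblivious adversary and a graph that stays 3-colorable, we also maintain a proper coloring with $n^{1/4+o(1)}$ colors within this time.

The theorem allows only insertions, and its bound is amortized. Section 5.3 shows that, under the OMv conjecture, one can neither add deletions nor make the bound worst-case. We do not know whether the factor $m^{o(1)}$ can be made polylogarithmic, and we make no claim of practicality.

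## 2 Background and overview

Partially dynamic algorithms that nearly match static running times are known for some linear programs. Bhattacharya, Kiss, and Saranurak [6] obtained them for the packing and covering programs studied by Plotkin, Shmoys, and Tardos [18]. Chen et al. [7] obtained one for minimum-cost flow. The closest work on semidefinite programs is that of Adil and Saranurak [2]. They maintain the top eigenvector of a positive-semidefinite matrix under decreasing updates, against an oblivious adversary, and present this as a first step toward dynamic semidefinite programming.

Online learning offers another approach. Matrix multiplicative weights [20, 3] and related methods predict the entries of a unit-diagonal positive-semidefinite matrix with $\tilde O(n)$ mistakes at fixed accuracy [10, 8]. However, each mistake changes the entire solution. Recomputing after every mistake leads back to a bound of order $nm$, and we know of no better earlier bound. A static algorithm escapes the factor $n$ by treating many violated constraints at once. An incremental algorithm may be shown only one at a time.

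### 2.1 Repairing a solution

Our basic procedure is given a system of vectors, called its *base*, and a budget $B$. It looks for a solution within squared distance $B$ of the base. It keeps weights on the constraints and raises those of violated constraints multiplicatively, as in Young's method [22]. The weights determine an *iterate*, consisting of a least-squares correction to the base and some new coordinates given by a matrix exponential.

Vectors that occur in no weighted constraint need not be touched. Thus an iteration takes time roughly proportional to $B$, much as in local flow algorithms [17].

We cannot afford such an iteration for every insertion. Instead the procedure hands its iterate, as a base, to a recursive call with budget $B/K$, and sleeps until that call gives up. Rebuilding at several scales is a standard technique [4, 16], as is bounding the number of rebuilds by a regularized potential [12].

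What we need here is a bound that is *linear* in $K$. We show that the potential falls by at least the squared distance that the iterate moves. We also show that the average of a short run of iterates is nearly feasible. So if the recursive call has found no nearby solution, a short run must lower the potential by about $B/K$. There are therefore about $K$ recursive calls, each $K$ times smaller than its caller.

### 2.2 Adaptive adversaries

The iterate has high dimension, so the recursive call receives only a random projection of it. An adaptive adversary might exploit the projection. We show that the evidence on which a call gives up depends, up to a small error, only on the approximate dot products of its base. The evidence is therefore valid for the unprojected iterate, however the constraints were chosen. This argument needs a very accurate projection, which accounts for the difference between the two parts of Theorem 1.

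## 3 Preliminaries

For matrices we write $\langle x,y\rangle=\operatorname{tr}(x^Ty)$. The Frobenius norm is $\|x\|$, the spectral norm is $\|A\|_2$, and $|A|_1=\sum_{ij}|A_{ij}|$.

A *configuration* is a matrix $x$ with $N$ rows $x_1,\dots,x_N$ and any number of columns. We write $[x,y]$ for two configurations placed side by side. A configuration is *bounded* if its rows have length at most 2. The configuration $\operatorname{clip}(x)$ is obtained by shrinking every longer row to length 2. Clipping does not increase distances. Two configurations are *$\gamma$-close* if $|x_i\cdot x_j-y_i\cdot y_j|\le\gamma$ for all $i,j$.

A *constraint* $e$ is a function $q_e(x)=\langle x,A_ex\rangle-b_e$, where $A_e$ is nonzero and symmetric, $|A_e|_1\le1$, and $|b_e|\le1$. Its *variables* are the indices of the nonzero rows of $A_e$. Note that $q_e(x)\le5$ for bounded $x$. Let $C_e$ be the diagonal matrix of absolute row sums of $A_e$, and let $\nu_e(x)=\langle x,C_ex\rangle$. Then $-C_e\preceq A_e\preceq C_e$ and $\operatorname{tr}C_e\le1$.

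A *system* is a set of constraints that includes the *upper norm constraint* $\|x_i\|^2-1$ and the *lower norm constraint* $1-\|x_i\|^2$ for every $i$. It is *$\Delta$-sparse* if each constraint has at most $\Delta$ variables and each variable is in at most $\Delta$ constraints. A configuration is *$\theta$-feasible* if $q_e(x)\le\theta$ for all $e$.

Let $\Pi$ be an $N\times s$ matrix of independent uniform signs divided by $\sqrt s$. We say that $\Pi$ has *distortion* $\xi$ on a set of row vectors if $|u\Pi\cdot u'\Pi-u\cdot u'|\le\xi\|u\|\|u'\|$ for all $u,u'$ in the set. For a fixed set of $p$ vectors, some $s=O(\xi^{-2}\log(p/\beta))$ makes this hold with probability at least $1-\beta$ [1].

**Lemma 1** Let $\Sigma\succeq0$ and $D\succ0$ be diagonal. Suppose $-\Sigma\preceq G\preceq\Sigma\preceq\kappa D$. Then $\|D^{-1/2}GD^{-1/2}\|_2\le\kappa$, and $\|D^{-1/2}Gy\|^2\le\kappa\langle y,\Sigma y\rangle$ for every $y$.

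**Proof** Write $G=\Sigma^{1/2}C\Sigma^{1/2}$ with $\|C\|_2\le1$, and use $\|D^{-1/2}\Sigma^{1/2}\|_2\le\sqrt\kappa$. □

**Lemma 2** Let $H$ and $\Xi$ be symmetric with $\|\Xi\|_2\le1$, and let $\zeta>0$. Put $Y=\zeta e^{-H}$ and $Y'=\zeta e^{-H-\Xi}$. Then
$$\|Y'^{1/2}-Y^{1/2}\|^2\ \le\ \operatorname{tr}Y'-\operatorname{tr}Y+\operatorname{tr}(Y\Xi)\ \le\ \operatorname{tr}(Y\Xi^2).$$

**Proof** The second inequality follows from the Golden–Thompson inequality $\operatorname{tr}e^{-H-\Xi}\le\operatorname{tr}(e^{-H}e^{-\Xi})$ [5] and from $e^{-\Xi}\preceq I-\Xi+\Xi^2$.

For the first, positive numbers satisfy $(\sqrt b-\sqrt a)^2\le b-a+a\ln(a/b)$. Apply this to each eigenvalue $a$ of $Y$ and each eigenvalue $b$ of $Y'$. Multiply by the squared dot product of the two eigenvectors and sum, noting that $\ln Y-\ln Y'=\Xi$. □

## 4 INCREMENTAL SDP

### 4.1 Problem reduction

We first trade accuracy for sparsity.

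**Lemma 3** Let $h\ge1$ be an integer, $f=\lceil(2m)^{1/h}\rceil$, and $\epsilon'=(\epsilon/12h)^2$. The arriving inequalities can be translated online and deterministically, in total time $O(hm)$, into a $(2f+2)$-sparse system on $N=O(hm)$ variables with the following properties.

1. If the inequalities are feasible, the system has a $0$-feasible configuration.
2. If $x$ is $\epsilon'$-feasible, its first $n$ rows, normalized, are a valid answer $\hat x_1,\dots,\hat x_n$. Moreover, each occurrence of an index $i$ in the input has a variable of its own, whose row is within $\epsilon/4$ of $\hat x_i$.

**Proof** Scale each inequality so that $|A|_1=1$. It can be discarded if $b>1$, and it is infeasible if $b<-1$.

Make each index $i$ the root of an $f$-ary tree of depth $h$. Its nodes are variables, allocated when first needed. Join each node $u$ to its parent $u'$ by the constraint $1-x_u\cdot x_{u'}$. Each nonzero coefficient $A_{ij}$ receives a new leaf $i'$ below $i$ and a new leaf $j'$ below $j$.

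Next arrange the nonzero coefficients of $A$ as the leaves of another tree, of depth at most $h$ and fan-out at most $f$. Let $p_u$ be the sum of $|A_{ij}|$ over the leaves below $u$. For a leaf let $t_u=\operatorname{sgn}(A_{ij})\,x_{i'}\cdot x_{j'}$. For an internal node let $t_u$ be the dot product of two new variables, and add the constraint $\frac12\big(\sum_c(p_c/p_u)t_c-t_u\big)$, where $c$ ranges over the children of $u$. Finally add the constraint $t_{\rm root}-b$.

For property 1, copy each vector throughout its tree, and make each internal $t_u$ the weighted average of its children.

For property 2, joined rows have squared distance at most $4\epsilon'$. Each leaf below $i$ is therefore within $2h\sqrt{\epsilon'}+\epsilon'\le\epsilon/4$ of $\hat x_i$. Hence $|x_{i'}\cdot x_{j'}-\hat x_i\cdot\hat x_j|\le3\epsilon/4$. The second tree gives $\sum A_{ij}\,x_{i'}\cdot x_{j'}\le b+(2h+1)\epsilon'\le b+\epsilon/4$. □

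From now on we work with a growing $\Delta$-sparse system. All $N$ variables and their norm constraints are present from the start.

### 4.2 Weights and iterates

The recursion has levels $0,\dots,L$. Let
$$\delta=\frac{\epsilon'}{18L},\qquad\theta_\ell=17\ell\delta,\qquad B_\ell=4NK^{-\ell},$$
where $K$ is determined by $B_L=\delta^2/(128\Delta)$. Let
$$k=\lceil258\,\delta^{-1}\ln(2^{14}\delta^{-2})\rceil,\qquad\gamma=2^{-k}\delta/16,\qquad\zeta=\gamma^2B_L/(10^4N).$$
In our applications $N$, $\Delta$, $1/\delta$ and $1/\gamma$ are all $m^{O(1)}$. We can therefore choose $\Lambda=O(\log m)$, with $\Lambda\ge6$, such that

(1) $\quad\zeta e^{\Lambda/2}\ge1+5(2\bar w+N\Delta),\quad$ where $\bar w=8\Lambda B_0/\delta$.

Finally let $\Gamma=128\Lambda/\delta$, $\kappa=\delta/54$, and $\eta=\kappa/(\Delta\Gamma)$. We write $P$ for a sufficiently large fixed power of $\Delta\delta^{-1}\log m$.

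Fix a bounded configuration $v$, the base, and a threshold $\theta\in[0,1]$. Given nonnegative weights $w_e$ with sum $|w|$, define
$$W=\sum_ew_eA_e,\qquad\Omega=\sum_ew_eC_e,\qquad D=I+\Omega/\Gamma,$$
$$H=D^{-1/2}WD^{-1/2},\qquad M=W+\Lambda D.$$
By Lemma 1, $\|H\|_2\le\Gamma$. This is the purpose of $D$: a single constraint may need an enormous weight, yet $H$ stays small.

Call $w$ *regular* if $H\succeq-\frac\Lambda2I$. In that case $M\succeq\frac\Lambda2D$, so the function
$$F_w(a)=-\sum_ew_e\big(q_e(v+a)-\theta\big)-\Lambda\langle a,Da\rangle$$
has the unique maximizer $a=-M^{-1}Wv$. With this $a$, define the *iterate* $x$ and the *potential* $\Phi$ by
$$z=\sqrt\zeta\,D^{-1/2}e^{-H/2},\qquad x=[v+a,\ z],\qquad\Phi=F_w(a)+\zeta\operatorname{tr}e^{-H}.$$
For $w=0$ the potential is $\zeta N$.

We will use a series for $M^{-1}$. Put $\rho=\Gamma+\Lambda$ and $Q=(\Gamma I-D^{-1}W)/\rho$. For regular $w$, the matrix $D^{1/2}QD^{-1/2}=(\Gamma I-H)/\rho$ has its eigenvalues in $[0,1-\Lambda/2\rho]$, and $\Lambda/2\rho\ge\delta/258$. Therefore

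(2) $\quad M^{-1}=\rho^{-1}\sum_{j\ge0}Q^jD^{-1}.$

The iterate is never formed. The procedure SKETCH draws a fresh matrix $\Pi$ with $s$ columns and returns an approximation $\tilde x$ to $x^\Pi=[v+a,\ z\Pi]$.

Call a variable *active* if it occurs in a constraint of positive weight. For inactive $i$ we have $a_i=0$, and $z_i$ is $\sqrt\zeta$ times the $i$th coordinate vector. For such $i$ we let $\tilde x_i=[v_i,0]$, which takes no work. The active rows depend only on the active rows of $v$ and $\Pi$. We compute them from $O(\delta^{-1}\log m)$ terms of (2) and $O(\Gamma+\log m)$ terms of the exponential series. This makes the truncation error smaller than any fixed power of $1/m$, so

(3) $\quad\|\tilde x-x^\Pi\|\le2\sqrt{\zeta N}=\gamma\sqrt{B_L}/50.$

The sketch is *accurate* if $\Pi$ has distortion $\gamma/16$ on the rows of $z$.

Weights are changed only by the procedure STEP, which is as follows.

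1. Let $\tilde x$ be the result of SKETCH.
2. *Select* every constraint $e$ with $q_e(\tilde x)-\theta\ge2\delta(1+\nu_e(\tilde x))$.
3. For each selected $e$, increase $w_e$ by $\eta(1+w_e)$.

**Lemma 4** Suppose the sketch is accurate. Then $\operatorname{clip}(\tilde x)$ and $\operatorname{clip}(x)$ are $\gamma$-close. Furthermore, the ratio $(q_e(x)-\theta)/(1+\nu_e(x))$ is at least $\delta$ if $e$ is selected, and at most $3\delta$ if it is not.

**Proof** Let $\mu_i=\max(1,\|x_i\|)$. Accuracy and (3) give

(4) $\quad|\tilde x_i\cdot\tilde x_j-x_i\cdot x_j|\le\gamma\mu_i\mu_j/8.$

So passing from $x$ to $\tilde x$ changes each of $q_e$ and $\nu_e$ by at most $\gamma(1+\nu_e(x))/8$. This proves the second claim.

Clipping divides $x_i$ by $c_i=\max(1,\|x_i\|/2)\ge\mu_i/2$, and divides $\tilde x_i$ by the analogous $\tilde c_i$. By (4), $|\tilde c_i^2/c_i^2-1|\le\gamma/8$. The clipped dot products therefore differ by at most
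$$\frac{|\tilde x_i\cdot\tilde x_j-x_i\cdot x_j|}{c_ic_j}+4\Big|1-\frac{\tilde c_i\tilde c_j}{c_ic_j}\Big|\le\gamma.\qquad\square$$

### 4.3 Bounding the potential

We first show that the potential pays for both the movement of the iterate and the growth of the weights. We then show that it cannot fall far if there is a solution near the base.

**Lemma 5** Start from $w=0$. Suppose that STEP is applied only when $|w|\le\bar w$, and that all sketches are accurate. Then the weights remain regular. If primes denote the quantities after a step, then
$$\Phi-\Phi'\ \ge\ \|x'-x\|^2+\tfrac\delta2\big(|w'|-|w|\big).$$

**Proof** We use induction on the number of steps. Let $g=w'-w$, $G=\sum g_eA_e$, and $\Sigma=\sum g_eC_e$. Then
$$-\Sigma\preceq G\preceq\Sigma\preceq\eta(\Delta I+\Omega)\preceq\kappa D,\qquad D'=D+\Sigma/\Gamma.$$

*The quadratic term.* Let $y=v+a$. Since $D'\succeq D$, every $u$ satisfies
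$$F_{w'}(a+u)\le F_w(a)-\langle u,(M+G)u\rangle-2\langle Gy,u\rangle-\sum_eg_e(q_e(y)-\theta).$$
We have $M'\succeq M+G\succeq2D$, so $F_{w'}$ has a unique maximizer $a'$. By Lemma 1, $-2\langle Gy,u\rangle\le\langle u,Du\rangle+\kappa\langle y,\Sigma y\rangle$. Taking $u=a'-a$ gives

(5) $\quad F_{w'}(a')+\|a'-a\|^2\le F_w(a)-\sum_eg_e(q_e(y)-\theta)+\kappa\langle y,\Sigma y\rangle.$

*The exponential term.* Put
$$Y=\zeta e^{-H},\qquad U=Y^{1/2}=D^{1/2}z,\qquad\sigma=\langle z,\Sigma z\rangle.$$
Let $J=D^{1/2}D'^{-1/2}$ and $E=I-J$. These matrices are diagonal, and
$$0\le E_{ii}\le\frac{\Sigma_{ii}}{2\Gamma D_{ii}}\le\frac\kappa{2\Gamma}.$$
Let $\hat G=D^{-1/2}GD^{-1/2}$ and $H_1=H+\hat G$, so that $\|H_1\|_2\le2\Gamma$ and $H'=JH_1J$. Then
$$\Xi:=H'-H=\hat G-EH-E\hat G-JH_1E,\qquad\|\Xi\|_2\le3\kappa\le1.$$
Lemma 1 and the two bounds on $E_{ii}$ give
$$\|\hat GU\|\le\sqrt{\kappa\sigma},\qquad\|EU\|\le\sqrt{\kappa\sigma}/2\Gamma.$$
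Since $H$ commutes with $U$, we also have $\|EHU\|\le\Gamma\|EU\|$. Bounding the four terms of $\Xi U$ in turn, we get
$$\sqrt{\operatorname{tr}(Y\Xi^2)}=\|\Xi U\|\le\big(1+\tfrac12+\tfrac12+1\big)\sqrt{\kappa\sigma}=3\sqrt{\kappa\sigma}.$$

The first-order term is
$$\operatorname{tr}(Y\Xi)=\langle z,Gz\rangle-2\operatorname{tr}(EHY)-2\langle EU,\hat GU\rangle+\langle EU,H_1EU\rangle.$$
Each of the last two terms has absolute value at most $\kappa\sigma$. Since $te^{-t}\le1$, we have $HY\preceq\zeta I$. Hence $2\operatorname{tr}(EHY)\le\zeta\operatorname{tr}\Sigma\le\kappa|g|$.

Lemma 2 now gives $\operatorname{tr}Y'\le\operatorname{tr}Y-\langle z,Gz\rangle+11\kappa\sigma+\kappa|g|$ and $\|U'-U\|\le3\sqrt{\kappa\sigma}$. Since $z'-z=D'^{-1/2}(U'-U)-Ez$, we have $\|z'-z\|\le4\sqrt{\kappa\sigma}$. Thus

(6) $\quad\operatorname{tr}Y'+\|z'-z\|^2\le\operatorname{tr}Y-\langle z,Gz\rangle+27\kappa\sigma+\kappa|g|.$

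*Conclusion.* Adding (5) and (6), and then using Lemma 4, we obtain
$$\Phi'+\|x'-x\|^2\le\Phi-\sum_eg_e\Big(q_e(x)-\theta-27\kappa\big(1+\nu_e(x)\big)\Big)\le\Phi-\tfrac\delta2|g|.$$

It remains to check regularity. We have $\Phi'\le\zeta N\le1$ and $F_{w'}(a')\ge F_{w'}(0)\ge-5|w'|$. Also $|w'|\le2\bar w+N\Delta$. By (1), $\operatorname{tr}e^{-H'}\le e^{\Lambda/2}$, so $w'$ is regular. □

Say that the base $v$ is *$(B,\theta)$-repairable* if there are bounded configurations $v^*$ and $y^*$ such that $v^*$ is $\gamma$-close to $v$, $y^*$ is $\theta$-feasible for the current system, and $\|y^*-v^*\|^2\le B$.

**Lemma 6** In the setting of Lemma 5, suppose that $v$ is $(B,\theta)$-repairable, where $B\ge B_L$. Then

1. at most $64\Delta B/\delta^2$ constraints have $q_e(v)>\theta+\delta$;
2. the potential has fallen by at most $4\Lambda B$ in all, and $|w|\le8\Lambda B/\delta$.

**Proof** Let $u=y^*-v^*$. If $q_e(v)>\theta+\delta$, then $q_e(v^*)-q_e(y^*)>\delta/2$. Both configurations are bounded, so some variable $i$ of $e$ has $\|u_i\|>\delta/8$. There are at most $64B/\delta^2$ such variables. This proves part 1.

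For part 2, consider the maximum of $F_w$ as a function of the base:
$$\phi(v)=-\sum_ew_e(q_e(v)-\theta)+\langle v,WM^{-1}Wv\rangle.$$
Every weighted constraint still belongs to the system, so $y^*$ satisfies it to within $\theta$. Since $\|u_i\|\le4$, the choice $a=u$ shows that
$$\phi(v^*)\ge-\Lambda\langle u,Du\rangle\ge-\Lambda B-16\Lambda|w|/\Gamma=-\Lambda B-\delta|w|/8.$$

We compare $\phi(v)$ with $\phi(v^*)$ by expanding $M^{-1}$ according to (2). By Lemma 1, $\|D^{-1/2}Wv\|^2\le4\Gamma|w|$, and likewise for $v^*$. For either base, the terms with $j\ge k$ therefore contribute a number between zero and
$$(2/\Lambda)\,e^{-k\delta/258}\cdot4\Gamma|w|\le\delta|w|/16.$$

The absolute row sums of $D^{-1}W$ are at most $\Gamma$, and so those of $Q$ are at most 2. Hence $|\rho^{-1}WQ^jD^{-1}W|_1\le2^j|w|$. Since the bases are $\gamma$-close, the terms with $j<k$ and the first sum in $\phi$ together differ by at most $2^k\gamma|w|=\delta|w|/16$.

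It follows that $\Phi\ge\phi(v)\ge-\Lambda B-\delta|w|/4$. Let $\Psi=\zeta N-\Phi$ be the total fall. Lemma 5 gives $\delta|w|/2\le\Psi$, so $\Psi\le\zeta N+\Lambda B+\Psi/2$. As $\zeta N\le B$, we get $\Psi\le4\Lambda B$, and then $|w|\le8\Lambda B/\delta$. □

### 4.4 The algorithm

Let
$$T_0=\lceil2\eta^{-1}\ln(1+\bar w)\rceil,\qquad T=\lceil5(\Delta+1)T_0/\delta\rceil,\qquad R=\lceil32\Lambda TK\rceil.$$

A call REPAIR$(\ell,v)$ has base $v$, threshold $\theta_\ell$, and weights of its own. It keeps a *list* of the constraints with $q_e(v)>\theta_\ell+\delta$. Each arriving constraint is tested for the list of every unfinished call. A call is *over budget* if its list is longer than $64\Delta B_\ell/\delta^2$ or if $|w|>8\Lambda B_\ell/\delta$.

The procedure REPAIR$(\ell,v)$ is as follows. To return is to give up.

1. If $\ell=L$, then as long as the list is empty, present $v$ as the answer and read the next constraint. When the list is nonempty, return.
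2. Let $w=0$. If over budget, return.
3. Repeat $R$ times:

   (a) Let $\tilde x$ be the result of SKETCH, and call REPAIR$(\ell+1,\operatorname{clip}(\tilde x))$.

   (b) If over budget, return.

   (c) Apply STEP $T$ times, returning at once if a step puts the call over budget.

An execution of 3(c) is called a *phase*. No constraint arrives during a phase.

The algorithm calls REPAIR$(0,v)$, where $v$ is the all-one column, and declares infeasibility if this call returns. Every answer presented is $(\theta_L+\delta)$-feasible, hence $\epsilon'$-feasible, regardless of the random choices. In the next two lemmas we assume that all sketches are accurate.

**Lemma 7** Suppose a phase at level $\ell$ is completed within budget and lowers the potential by at most $B_{\ell+1}/8T$. Then the base of the preceding recursive call was $(B_{\ell+1},\theta_{\ell+1})$-repairable when that call returned.

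**Proof** Let $x^0,\dots,x^{T-1}$ be the iterates at which the steps are taken, and let $\bar x^t=\operatorname{clip}(x^t)$. Define
$$y^*=T^{-1/2}[\bar x^0,\bar x^1,\dots,\bar x^{T-1}],\qquad v^*=T^{-1/2}[\bar x^0,\bar x^0,\dots,\bar x^0].$$
The iterate depends only on $v$ and $w$, so the recursive call was given a clipped sketch of $x^0$. By Lemma 4, its base is $\gamma$-close to $v^*$.

By Lemma 5 and the Cauchy–Schwarz inequality,

(7) $\quad\|x^t-x^0\|^2\le T\sum_j\|x^{j+1}-x^j\|^2\le B_{\ell+1}/8.$

Hence $\|y^*-v^*\|^2\le B_{\ell+1}$.

It remains to bound $q_e(y^*)$, which is the average of the numbers $q_e(\bar x^t)$. Each selection multiplies $1+w_e$ by $1+\eta$, so no constraint is selected more than $T_0$ times. Call a step *bad* for $e$ if it selects $e$ or the upper norm constraint of a variable of $e$. There are at most $(\Delta+1)T_0\le\delta T/5$ bad steps, and in each of them $q_e(\bar x^t)\le5$.

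In any other step, Lemma 4 shows that each variable $i$ of $e$ satisfies
$$\|x^t_i\|^2-1-\theta_\ell\le3\delta(1+\|x^t_i\|^2),$$
so $\|x^t_i\|\le2$. Applying Lemma 4 to $e$ then gives $q_e(\bar x^t)=q_e(x^t)\le\theta_\ell+15\delta$. Therefore $q_e(y^*)\le\theta_\ell+16\delta\le\theta_{\ell+1}$. □

**Lemma 8** When REPAIR$(\ell,v)$ returns, $v$ is not $(B_\ell,\theta_\ell)$-repairable. In particular, a declaration of infeasibility is correct.

**Proof** We use downward induction on $\ell$. If the call is over budget, apply Lemma 6. This covers level $L$, because $64\Delta B_L/\delta^2<1$.

Otherwise $R$ phases were completed. By induction and Lemma 7, each lowered the potential by more than $B_{\ell+1}/8T$. The total fall exceeds $4\Lambda B_\ell$, and Lemma 6 applies again.

A $0$-feasible configuration has unit rows. It is therefore within squared distance $4N=B_0$ of the initial base padded with zero columns. So the initial base is $(B_0,0)$-repairable as long as the system is feasible. □

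**Lemma 9** The total running time is at most $N^{1+1/L}P^{O(L)}s$.

**Proof** Each variable keeps a stack of its rows in the bases of the unfinished calls. A row has at most $1+Ls$ entries. Starting or ending a recursive call changes only the rows that are active in the caller.

Consider a call at level $\ell<L$ that is within budget. Every positive weight is at least $\eta$, so at most $\Delta|w|/\eta\le PB_\ell$ variables are active. A constraint that is not on the list and has no active variable cannot be selected, and cannot belong to the initial list of the recursive call. Hence one pass through step 3 takes time $P^{O(1)}B_\ell s$. This includes preparing the recursive call but not running it.

There are at most $R^{\ell+1}\le(KP)^{\ell+1}$ such passes at level $\ell$. Their total cost is at most
$$(KP)^{\ell+1}P^{O(1)}\cdot4NK^{-\ell}s=NKP^{\ell+O(1)}s.$$
Testing the arriving constraints costs $NP^{O(1)}s$ in all. Finally, $K\le(NP)^{1/L}$. □

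**Proof of Theorem 1(a)** Take $L=\lceil\ln^{1/7}m\rceil$, and take $h=L^2$ in Lemma 3. There are at most $m^{O(L)}$ sketches. Each iterate is determined before the matrix $\Pi$ that sketches it is drawn, whatever the adversary does. So for a suitable $s=O(\gamma^{-2}L\log m)$, all sketches are accurate with probability at least $1-m^{-c}$. Correctness follows from Lemmas 3 and 8.

We have $\Delta=O(m^{1/L^2})$ and $1/\delta=O(L^5\epsilon^{-2})$. Since $\frac57+\frac2{15}<\frac67$,
$$\ln(1/\gamma)=O(\delta^{-1}\ln\delta^{-1})=O(\log^{6/7}m).$$
Also $N^{1/L}P^{O(L)}=m^{O(1/L)}(\log m)^{O(L)}$. Lemma 9 gives the stated time. □

### 4.5 Oblivious adversaries

When the sequence is fixed in advance, a much coarser sketch suffices.

**Proof of Theorem 1(b)** Run the same algorithm with $\gamma=\delta/16$. In the definition of repairable, now require that $v^*$ have exactly the same dot products as $v$. Then $\phi(v)=\phi(v^*)$, so Lemma 6 holds without the series argument. Only Lemma 7 needs a new proof.

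Consider the matrix $\Pi$ drawn in an execution of 3(a). Condition on everything before it, and also on the random bits reserved for the following phase. The iterates $x^t$ of that phase are then determined by the number of constraints present when the recursive call returns. This number has at most $N\Delta$ possible values.

For each value, collect the rows of $z^t$ and of $z^t-z^0$ for all the iterates that the phase would produce. The resulting set has $m^{O(1)}$ vectors and does not depend on $\Pi$. For a suitable $s=O(\gamma^{-2}L\log m)$, the following therefore holds with probability at least $1-m^{-c}$: all sketches are accurate, and every matrix drawn in 3(a) has distortion $\gamma/16$ on its set.

Assume this event, and let $v^+=\operatorname{clip}(\tilde x)$ be the base of the recursive call. In the proof of Lemma 7, build $v^*$ from $T$ copies of $v^+$, and build $y^*$ from the configurations $y^t=\operatorname{clip}((x^t)^\Pi)$.

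Inequality (4) holds for $(x^t)^\Pi$ and $x^t$, so $y^t$ is $\gamma$-close to $\bar x^t$. Thus $q_e(y^*)\le\theta_\ell+16\delta+\gamma\le\theta_{\ell+1}$. By (3) and (7),
$$\|y^t-v^+\|\le\sqrt2\,\|x^t-x^0\|+\tfrac12\sqrt{B_L}\le\sqrt{B_{\ell+1}}.$$
This proves Lemma 7, and Lemma 8 follows as before.

Take $h=\lceil\log_2(2m)\rceil$, so that $\Delta=6$. For $L=O(\log m)$, Lemma 9 bounds the time by $m^{1+1/L}(\epsilon^{-1}\log m)^{O(L)}$. Choose $L=\big\lceil\sqrt{\log m/\log(\epsilon^{-1}\log m)}\,\big\rceil$. □

## 5 VECTOR COLORING

The VECTOR COLORING program of [13, 14] asks for the least $\lambda\ge-1$ for which there are unit vectors with $x_i\cdot x_j\le\lambda$ on every edge $ij$. Call this optimum $\lambda^*$. In this section $m$ is the final number of nodes and edges.

### 5.1 Maintaining the vectors

**Corollary 1** For fixed $\epsilon$, under edge insertions by an adaptive adversary, one can maintain with high probability a vector coloring of value at most $\lambda^*+\epsilon$ in total time $m^{1+o(1)}$.

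**Proof** Start with $\lambda=-1$, and apply Theorem 1(a) with accuracy $\epsilon/2$ to the inequalities $X_{ij}\le\lambda$. When infeasibility is declared, increase $\lambda$ by $\epsilon/2$ and start again with all the edges so far. With high probability $\lambda\le\lambda^*+\epsilon/2$ throughout. Since $\lambda^*\le0$, there are $O(1/\epsilon)$ restarts. □

### 5.2 Maintaining the colors

We adapt the rounding of Karger, Motwani, and Sudan [13], which treats nodes of high degree by Wigderson's method [21].

**Corollary 2** Suppose an oblivious adversary inserts edges into an $n$-node graph that remains 3-colorable. With high probability one can maintain a proper coloring with $n^{1/4+o(1)}$ colors in total time $m^{1+o(1)}$.

**Proof** Apply Theorem 1(b) to the inequalities $X_{ij}\le-1/2$ with $\epsilon=1/\ln n$. Keep a copy $r_i$ of each answer $\hat x_i$, and refresh it only when $\|r_i-\hat x_i\|>\epsilon$. Then $r_i\cdot r_j\le-1/2+3\epsilon$ on every edge.

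By Lemma 3, between two refreshes of $r_i$, the row of every occurrence of $i$ that existed at the first refresh must change. Hence the sum, over all refreshes, of the degree of the refreshed node is $m^{1+o(1)}$.

Whenever a node has at least $n^{3/4}$ ungrouped neighbors, make those neighbors a *group*. There are at most $n^{1/4}$ groups, and each always induces a bipartite graph. Give each group two colors of its own. When an edge merges two components of a group, flip the colors of the smaller one if necessary. This takes $\tilde O(m)$ time in all.

Each ungrouped node has $O(\log n)$ *candidate* colors. For each candidate it counts the ungrouped neighbors that share it, and it uses a candidate whose count is zero. An insertion costs $\tilde O(1)$ time. Grouping a node, or changing its candidates, costs time nearly linear in its degree. It remains to choose the candidates so that one with count zero always exists.

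A node of degree less than $n^{1/4}$ draws one random color from each of $\Theta(\log n)$ palettes of size $\lceil2n^{1/4}\rceil$. Each is unshared with probability at least $1/2$.

The other nodes use a separate palette, with a standard Gaussian vector $g$ for each color. The color is a candidate of $i$ if $g\cdot r_i\ge t$. This has probability $p=e^{-(1/2+o(1))t^2}$. On an edge we have $\|r_i+r_j\|^2\le1+6\epsilon$, so the color is a candidate of both ends with probability at most $e^{-2t^2/(1+6\epsilon)}$. For a suitable $t$ with $t^2=(\frac12+o(1))\ln n$, this is at most $p/(2n^{3/4})$.

Each color is thus an unshared candidate of $i$ with probability at least $p/2$. A palette of $\Theta(p^{-1}\log n)=n^{1/4+o(1)}$ colors suffices, and gives each node $O(\log n)$ candidates with high probability. Recomputing the candidates of a node takes time $n^{1/4+o(1)}$, which is at most $n^{o(1)}$ times its degree.

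The graph and the vectors $r_i$ are independent of these random choices. A union bound over nodes and insertions completes the proof. □

### 5.3 Deletions

The OMv conjecture has the following consequence [11]. For no $c>0$ is there a bounded-error algorithm that, given an $n\times n$ Boolean matrix $Z$, answers $n$ online Boolean queries $u^TZv$ in total time $O(n^{3-c})$. We adapt the reduction to triangle detection from the same paper.

**Lemma 10** Assume the OMv conjecture, and let $c>0$. No algorithm maintains $\lambda^*$ to within $1/7$ under insertions and deletions in amortized time $O(n^{1-c})$ per update. No algorithm does so under insertions alone in worst-case time $O(n^{1-c})$ per update.

**Proof** Build the bipartite graph of $Z$, and add one extra node. To answer a query, join the extra node to the left nodes in $u$ and the right nodes in $v$.

If $u^TZv=1$, there is a triangle, so $\lambda^*\ge-1/2$. Otherwise, arrange five classes in a cycle: the extra node, $u$, the right nodes outside $v$, the left nodes outside $u$, and $v$. Every edge joins consecutive classes. Placing the $j$th class at angle $4\pi j/5$ shows that $\lambda^*\le\cos(4\pi/5)<-0.8$.

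An estimate to within $1/7$ therefore answers the query. Afterwards delete the added edges or, in the worst-case setting, undo the changes made to memory. The $O(n^2)$ updates take time $O(n^{3-c})$. □
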